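# On the number of cones needed to model a generalized power cone

Claude

*Autonomous unpublished manuscript*

## Abstract

A generalized power cone with $n$ weights can be assembled from $n-1$ three-dimensional power cones. We ask whether fewer suffice when semialgebraic constraints, including all linear, second-order cone and semidefinite ones, are free of charge. The answer is that exactly $d-1$ are needed, where $d$ is the dimension of the span of the weights over the rationals. The number does not drop if arbitrary closed convex cones in $\mathbb{R}^3$ are allowed. We also show that a rotated positive power cone with pairwise nonproportional linear forms can be modeled with $P$ three-dimensional power cones and $E$ exponential cones if and only if $P+\max\{E-1,0\}\ge d-1$. Consequently, for rationally independent weights, every product of power, exponential and semialgebraic cones that represents it has barrier parameter at least the number of linear forms, even when the cone itself is three-dimensional.

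## 1 Introduction

A conic solver accepts problems of the form

$$\begin{array}{ll}\text{minimize} & c^Tx\\ \text{subject to} & Ax=b,\quad x\in\mathcal K_1\times\cdots\times\mathcal K_N,\end{array}$$

where the cones $\mathcal K_j$ come from a short list. Any other constraint has to be rewritten in terms of that list, usually with auxiliary variables [2]. Interior-point methods then need $O(\sqrt\nu\log(1/\epsilon))$ iterations, where $\nu$ is the parameter of a self-concordant barrier for the product [10]. Each added cone increases $\nu$, so one wants formulations with few cones.

The symmetric cones on the list are semialgebraic, that is, they are described by finitely many polynomial inequalities. The exponential cone and the power cones with irrational exponents are not. In this note we count cones of the second kind, and we charge nothing for the first.

Let $\mathcal Q\subseteq\mathbb{R}^k$ and $\mathcal K_j\subseteq\mathbb{R}^{k_j}$. A *model* of $\mathcal Q$ over $\mathcal K_1,\dots,\mathcal K_N$ is a semialgebraic set $S$ such that

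$$\mathcal Q=\{p : (p,w_1,\dots,w_N)\in S\ \text{ for some } w_1\in\mathcal K_1,\dots,w_N\in\mathcal K_N\}. \tag{1}$$

Each $\mathcal K_j$ is used once, so repeated cones are listed repeatedly. The polynomials describing $S$ may have arbitrary real coefficients, and $S$ need not be convex. By the Tarski–Seidenberg theorem, (1) covers formulations with any number of further auxiliary variables, semidefinite constraints and binary variables. Our lower bounds hold in this generality. Our constructions use only linear and second-order cone constraints in $S$.

## 2 Models of generalized power cones

Let $\Delta_n$ be the set of vectors in $\mathbb{R}^n$ with positive entries summing to one, and write $x^\alpha=\prod_i x_i^{\alpha_i}$. The power cone [8] with exponent $\theta\in(0,1)$ and the exponential cone are

$$\mathcal K_\theta=\{(x,y,z)\in\mathbb{R}^2_+\times\mathbb{R}: x^\theta y^{1-\theta}\ge|z|\},\qquad \mathcal K_{\exp}=\operatorname{cl}\{(x,y,z): y>0,\ x\ge ye^{z/y}\}.$$

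For $\alpha\in\Delta_n$, the generalized power cone of Chares [5] and its nonnegative version are

$$\mathcal K_\alpha^{(n,m)}=\{(x,z)\in\mathbb{R}^n_+\times\mathbb{R}^m: x^\alpha\ge\|z\|_2\},\qquad \mathcal K_\alpha^{(n,+)}=\{(x,z)\in\mathbb{R}^n_+\times\mathbb{R}_+: x^\alpha\ge z\}.$$

Roy and Xiao [11] proved that both have $(n+1)$-self-concordant barriers. The standard alternative is to take the geometric mean two factors at a time, which uses $n-1$ three-dimensional power cones [5]. Each of these contributes 3 to the parameter with Chares' barrier, and at least 2 with any barrier; see [15] for the optimal value. It is therefore natural to ask whether the number $n-1$ can be lowered.

A second question comes from the application in [11]. Given $\alpha\in\Delta_m$ and nonzero vectors $a_1,\dots,a_m\in\mathbb{R}^n_+$, the rotated positive power cone is

$$\mathcal C=\Big\{(x,t)\in\mathbb{R}^n_+\times\mathbb{R}_+:\ \prod_{i=1}^m\langle a_i,x\rangle^{\alpha_i}\ge t\Big\}. \tag{2}$$

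Writing the product constraint with $\mathcal K_\alpha^{(m,+)}$ gives the parameter $m+1$. Tunçel and Nemirovski [12] have a barrier for $\mathcal C$ with parameter $1+(7/3)^2n$, whatever the value of $m$. Can a better formulation over power and exponential cones also remove the dependence on $m$?

The closest earlier work is by Wang [13] and by Blanco and Martínez-Antón [3]. They use mediated sets to bound and minimize the number of second-order cones in representations built from geometric means, for rational weights. The paper [3] also counts the cones in several decompositions into smaller power cones. General lower bounds for lifts, such as those from chains of faces [7], charge for every cone, and so do not apply when semialgebraic constraints are free. We know of no earlier answer to either question.

Both answers are expressed through

$$d=d(\alpha):=\dim_{\mathbb{Q}}\operatorname{span}_{\mathbb{Q}}\{\alpha_1,\alpha_2,\dots\}.$$

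Thus $d=1$ exactly when the weights are rational. For almost every $\alpha$, the weights are linearly independent over $\mathbb{Q}$ and $d$ equals their number.

**Theorem 1.** *Let $\alpha\in\Delta_n$, and let $\mathcal Q$ be $\mathcal K_\alpha^{(n,m)}$ or $\mathcal K_\alpha^{(n,+)}$. If $\mathcal Q$ has a model over closed convex cones $\mathcal K_j\subseteq\mathbb{R}^{k_j}$ with $k_j\ge2$, then*

$$\sum_{j=1}^N (k_j-2)\ \ge\ d-1 .$$

*Conversely, $\mathcal Q$ has a model over $d-1$ three-dimensional power cones.*

No smoothness or definability is assumed of the cones $\mathcal K_j$. So for almost all weights, the standard decomposition is optimal among all formulations over three-dimensional cones, including cones designed for the purpose. For special weights it can be far from optimal. One power cone suffices if all weights lie in $\mathbb{Q}(\sqrt2)$. If the weights are proportional to $\log2,\log3,\dots,\log k$, the exact count is one less than the number of primes up to $k$.

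For $\mathcal C$, no bound growing with $m$ can hold over arbitrary cones, since $\mathcal C$ is itself a cone of dimension $n+1$. Over the cones that solvers provide, the situation is different.

**Theorem 2.** *Suppose that no two of the vectors $a_i$ in (2) are proportional. Then $\mathcal C$ has a model over $P$ three-dimensional power cones, with suitably chosen exponents, and $E$ exponential cones if and only if*

$$P+\max\{E-1,0\}\ \ge\ d-1 .$$

The dimension $n$ plays no role here. Taking the $a_i$ to be the coordinate vectors shows that $\mathcal K_\alpha^{(n,+)}$ needs exactly $d$ exponential cones when $d\ge2$ and no power cones are used. The theorem also answers the second question in the negative.

**Corollary 1.** *Let $\mathcal C$ be as in Theorem 2. Suppose that $\mathcal C$ is a linear image of an affine section of a product $\mathcal K$ of generalized power cones (of either kind), exponential cones, and closed pointed semialgebraic convex cones with nonempty interior. Then every self-concordant barrier for $\mathcal K$ has parameter at least $d$.*

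For rationally independent weights this bound is $m$, even if $n=2$. Rational weights need no power cones at all, but the next statement shows that they do not escape the bound once the size of $S$ is limited. We say that $S$ has *size at most $M$* if it is a coordinate projection of a set in $\mathbb{R}^M$ given by a Boolean combination of at most $M$ polynomial inequalities of degree at most $M$.

**Corollary 2.** *Fix $a_1,\dots,a_m$ as in Theorem 2, and integers $M,P,E$ with $P+\max\{E-1,0\}<m-1$. The weights $\alpha\in\Delta_m$ for which $\mathcal C$ has a model of size at most $M$ over $P$ three-dimensional power cones and $E$ exponential cones lie in finitely many hyperplanes $\langle c,\alpha\rangle=0$ with $c\in\mathbb{Z}^m\setminus\{0\}$.*

## 3 Proofs of main results

We use the following standard facts [4]. A set defined from semialgebraic sets by a first-order formula is semialgebraic. A semialgebraic set has finitely many connected components, and two points in one component are joined by a continuous semialgebraic path that is piecewise analytic. A semialgebraic set of pairs $(e,p)$ with finitely many $p$ for each $e$ is a finite union of graphs of $C^1$ maps defined on $C^1$ submanifolds.

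We also use one fact from o-minimality [6, 14]: every set definable with parameters in $(\mathbb{R},+,\cdot,\exp)$ is a finite union of connected real-analytic submanifolds.

We begin with three lemmas. Lemma 2 and the claim inside Lemma 3 are geometric forms of the two main steps in Ax's proof of the functional Schanuel conjecture [1]. We include their proofs.

**Lemma 1** (Rational factorization)**.** *Let $\alpha\in\Delta_n$. There are linearly independent vectors $q_1,\dots,q_d\in\Delta_n\cap\mathbb{Q}^n$ and a vector $\beta\in\Delta_d$ such that $\alpha=\sum_k\beta_kq_k$. Moreover, $1,\beta_1,\dots,\beta_{d-1}$ are linearly independent over $\mathbb{Q}$.*

*Proof.* The smallest subspace of $\mathbb{R}^n$ that contains $\alpha$ and is spanned by rational vectors has dimension $d$. Its intersection with the hyperplane $\sum_ix_i=1$ has dimension $d-1$, and the rational points are dense in it. In this intersection, choose a small simplex with rational vertices $q_1,\dots,q_d$ that has $\alpha$ in its relative interior. Let $\beta$ be the barycentric coordinates of $\alpha$. The $\mathbb{Q}$-span of $1,\beta_1,\dots,\beta_{d-1}$ contains $\beta_d$ and hence every $\alpha_i$, so its dimension is $d$. $\square$

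**Lemma 2** (Residues)**.** *Let $v,y_1,\dots,y_r$ be continuous semialgebraic functions on a connected semialgebraic set $U$, with every $y_k>0$. Suppose that $v+\sum_kc_k\log y_k$ is constant for some real numbers $c_k$. Then $v$ is constant, and so is $\sum_k\Lambda(c_k)\log y_k$ for every $\mathbb{Q}$-linear map $\Lambda:\mathbb{R}\to\mathbb{Q}$. In particular, if the $c_k$ are linearly independent over $\mathbb{Q}$, then every $y_k$ is constant.*

*Proof.* By restricting to a semialgebraic path and subdividing it, we may assume that $U$ is an interval on which all the functions are analytic and algebraic. They then extend to meromorphic functions on a common compact connected Riemann surface, where

$$dv+\sum_kc_k\frac{dy_k}{y_k}=0 .$$

The form $dv$ has no residues. Hence $\sum_kc_k\operatorname{ord}(y_k)=0$ at every point of the surface, and applying $\Lambda$ gives $\sum_k\Lambda(c_k)\operatorname{ord}(y_k)=0$. If $D$ is a common denominator of the numbers $\Lambda(c_k)$, the function $\prod_ky_k^{D\Lambda(c_k)}$ has no zeros or poles, so it is constant.

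Finally, expand the $c_k$ in a $\mathbb{Q}$-basis of their span. This writes $\sum_kc_k\log y_k$ as a real combination of functions just shown to be constant. Therefore $v$ is constant. $\square$

**Lemma 3** (Constant multipliers)**.** *Let $\Omega$ be an open subset of a Euclidean space, $S$ a semialgebraic set, and $\gamma:I\to S\cap\Omega$ an analytic curve on an open interval. Let $g_0,\dots,g_N$ be analytic functions on $\Omega$ that vanish along $\gamma$, and whose partial derivatives are rational functions without poles in $\Omega$. Suppose that*

$$g_0\le0\quad\text{at every point of } S\cap\Omega \text{ where } g_1=\cdots=g_N=0. \tag{3}$$

*Then there are real numbers $c_j$, an open interval $I'\subseteq I$, and a connected semialgebraic set $U$ with $\gamma(I')\subseteq U\subseteq\Omega$, such that $g_0=\sum_{j=1}^Nc_jg_j$ on $U$.*

*Proof.* Let $V$ be the real Zariski closure of $\gamma(I)$. By analyticity, a polynomial that does not vanish identically on $V$ has only isolated zeros along $\gamma$. Hence $V$ is irreducible, and a rational function on $V$ that is constant along a subarc of $\gamma$ is constant.

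Let $F$ be the function field of $V$, and regard each $dg_j$ as a rational 1-form on $V$. Choose $J\subseteq\{1,\dots,N\}$ so that the forms $dg_j$, $j\in J$, are a basis of the $F$-span of $dg_1,\dots,dg_N$. Outside a discrete set of values of $s$, the following hold:

- the point $\gamma(s)$ is a nonsingular point of $V$;
- the forms $dg_j$, $j\in J$, are linearly independent on the tangent space of $V$ at $\gamma(s)$;
- each polynomial in a fixed quantifier-free description of $S$ either vanishes on $V$ or is nonzero at $\gamma(s)$.

Fix such an $s$, and let $U$ be a small connected semialgebraic neighborhood of $\gamma(s)$ in $V$. Then $U$ is an analytic manifold on which the chosen forms stay independent. The polynomials describing $S$ have constant signs on $U$, so $U\subseteq S\cap\Omega$. Choose $I'$ with $\gamma(I')\subseteq U$.

*Claim: if $dg_i=\sum_{j\in J}\lambda_j\,dg_j$ with $\lambda_j\in F$, then the $\lambda_j$ are constants and $g_i=\sum_{j\in J}\lambda_jg_j$ on $U$.*

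Taking the exterior derivative gives $\sum_jd\lambda_j\wedge dg_j=0$. Contract this with $\gamma'$ along a subarc in $U$ on which the $\lambda_j$ are regular. Since $dg_j(\gamma')=0$, we obtain $\sum_j(\lambda_j\circ\gamma)'\,dg_j=0$. By independence, each $\lambda_j$ is constant along the subarc, and hence on $V$. The function $g_i-\sum_j\lambda_jg_j$ now has zero differential on $U$ and vanishes along $\gamma$. This proves the claim.

The claim applies to $i=1,\dots,N$. Thus all of $g_1,\dots,g_N$ vanish on the submanifold $Z=\{p\in U: g_j(p)=0,\ j\in J\}$. By (3), every point of $\gamma(I')$ maximizes $g_0$ over $Z$. The Lagrange multiplier rule shows that $dg_0\wedge\bigwedge_{j\in J}dg_j$ vanishes at these points. This form is rational, so it vanishes on $V$. Therefore $dg_0$ lies in the $F$-span of the $dg_j$, $j\in J$, and the claim applies to $i=0$. $\square$

*Proof of Theorem 1.* Take $q_k$ and $\beta$ from Lemma 1, so that $x^\alpha=\prod_k(x^{q_k})^{\beta_k}$.

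We start with the construction. Put $b_k=\beta_1+\cdots+\beta_k$. For $x\ge0$ and $t\ge0$, we have $t\le x^\alpha$ if and only if there are nonnegative $y_k$ and $h_k$ with

$$y_k\le x^{q_k}\quad(1\le k\le d),\qquad h_1=y_1,\qquad t\le h_d,$$

$$h_k\le h_{k-1}^{\,b_{k-1}/b_k}\;y_k^{\,\beta_k/b_k}\quad(2\le k\le d). \tag{4}$$

The constraints on the first line are second-order cone representable because the $q_k$ are rational [2]. The constraints (4) use $d-1$ power cones. Adding $\|z\|_2\le t$, or $z=t$, gives a model of $\mathcal Q$.

For the lower bound, let $r=d-1\ge1$. For $p=(y,t)\in\mathbb{R}^r_{++}\times\mathbb{R}_{++}$, define

$$g(p)=\log t-\sum_{k=1}^r\beta_k\log y_k,\qquad H=\{p: g(p)\le0\}.$$

Since the $q_k$ are linearly independent, for each $y$ there is an $x>0$ with $x^{q_k}=y_k$ for $k\le r$ and $x^{q_d}=1$. These conditions are semialgebraic. For any such $x$, we have $p\in H$ if and only if $(x,(t,0,\dots,0))\in\mathcal Q$. So a model of $\mathcal Q$ yields a model $S$ of $H$ over the same cones, and we may assume that $p>0$ on $S$. The plan is to show that the boundary rays on which the $w_j$ lie determine a boundary point of $H$ up to finitely many choices.

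*Step 1: fixing the rays leaves finitely many stationary values of $p$.* For $J\subseteq\{1,\dots,N\}$ and arbitrary vectors $e=(e_j)_{j\in J}$ with $e_j\in\mathbb{R}^{k_j}$, set

$$S_{J,e}=\{(p,w)\in S:\ w_j\in\mathbb{R}_+e_j\ \text{ for all } j\in J\}.$$

Call $(p,w)\in S_{J,e}$ *stationary* if $Dg(p)[v]\le0$ for every vector $(v,v')$ in the Bouligand tangent cone of $S_{J,e}$ at $(p,w)$. The gradient of $g$ is rational, so stationarity is a semialgebraic condition on $(e,p,w)$. Therefore

$$T_J=\{(e,p):\ (p,w)\text{ is a stationary point of } S_{J,e}\text{ for some } w\}$$

is semialgebraic. Its definition does not involve the cones $\mathcal K_j$.

Fix $e$, and consider an analytic semialgebraic path of stationary points, defined on an open interval. Both its velocity and the negative of its velocity are tangent to $S_{J,e}$, so $g$ is constant along it. The numbers $1,\beta_1,\dots,\beta_r$ are independent over $\mathbb{Q}$, so Lemma 2 shows that $p$ is constant along it. Hence $p$ is constant on each of the finitely many components of the stationary set.

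Thus $T_J$ has finitely many $p$ over each $e$. It is then a finite union of graphs of $C^1$ maps on submanifolds, and so a countable union of graphs of Lipschitz maps $e\mapsto p$.

*Step 2: every boundary point is stationary.* Let

$$B_j=\{0\}\cup\{e_j\in\partial\mathcal K_j:\ \|e_j\|_\infty=1\}.$$

Given $p$ with $g(p)=0$, choose $w_j\in\mathcal K_j$ with $(p,w)\in S$. Let $J$ be the set of indices with $w_j\in\partial\mathcal K_j$, and for $j\in J$ choose $e_j\in B_j$ with $w_j\in\mathbb{R}_+e_j$.

Consider a point $(p',w')\in S_{J,e}$ close to $(p,w)$. For $j\in J$ we have $w_j'\in\mathbb{R}_+e_j\subseteq\mathcal K_j$. For $j\notin J$ we have $w_j'\in\mathcal K_j$ because $w_j$ is an interior point. Hence $p'\in H$, that is, $g(p')\le0$. So $(p,w)$ is a local maximizer of $g$ on $S_{J,e}$, and $(e,p)\in T_J$.

*Step 3: counting dimensions.* A nonzero point of $B_j$ lies in one of the $2k_j$ hyperplanes on which some coordinate equals $\pm1$. Within that hyperplane it is a boundary point of the slice of $\mathcal K_j$, since an interior point of the slice is an interior point of the cone. The boundary of a convex set in $\mathbb{R}^{k_j-1}$ is covered by countably many Lipschitz images of subsets of $\mathbb{R}^{k_j-2}$. Therefore $\prod_{j\in J}B_j$ is covered by countably many Lipschitz images of subsets of $\mathbb{R}^\sigma$, where $\sigma=\sum_{j=1}^N(k_j-2)$.

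By Steps 1 and 2, the hypersurface $\{g=0\}$ is covered in the same way. So is its projection onto the $y$-coordinates, which is all of $\mathbb{R}^r_{++}$. If $\sigma<r$, such a union has Lebesgue measure zero in $\mathbb{R}^r$. We conclude that $\sigma\ge r=d-1$. $\square$

*Proof of Theorem 2.* Apply Lemma 1 to $\alpha\in\Delta_m$.

Suppose first that the inequality holds. If $P\ge d-1$, use the construction in the previous proof with $\langle a_i,x\rangle$ in place of $x_i$, and add $x\ge0$. Otherwise put $l=d-P$, so that $2\le l\le E$. Replace the constraints (4) with $2\le k\le l$ by the single constraint $0\le h_l\le\prod_{k\le l}y_k^{\beta_k/b_l}$. This has the standard representation

$$(y_k,h_l,\eta_k)\in\mathcal K_{\exp}\quad(1\le k\le l),\qquad \sum_{k\le l}\beta_k\eta_k\ge0 .$$

The resulting model uses $l$ exponential cones and $d-l=P$ power cones.

Conversely, suppose that a model is given, and put $N=P+E$.

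*Step 1: reduction to one variable.* Choose $x^0,x^1\in\mathbb{R}^n_{++}$ so that the affine functions $\ell_i(s)=\langle a_i,x^0+sx^1\rangle$ have distinct roots. A generic choice works because the $a_i$ are pairwise nonproportional. For $s>0$, define

$$f(s)=\prod_i\ell_i(s)^{\alpha_i},\qquad y_k(s)=\prod_i\ell_i(s)^{q_{ki}},\qquad Y_k=y_k/y_d\quad(k<d).$$

The $Y_k$ are semialgebraic. The derivatives of the $\log\ell_i$ have distinct poles, and the vectors $q_k-q_d$ with $k<d$ are linearly independent. Hence, on every interval,

$$\log Y_1,\dots,\log Y_{d-1}\ \text{ are linearly independent over }\mathbb{R}\text{ modulo constants.} \tag{5}$$

*Step 2: each cone is one scalar equation.* We have $(x,y,z)\in\mathcal K_\theta$ if and only if, for some $\rho>0$ and $u=\rho^\theta$,

$$[\,y>0,\ x=\rho y,\ |z|\le yu\,]\quad\text{or}\quad[\,x\ge0,\ y\ge0,\ xy=0,\ z=0\,].$$

Likewise, $(x,y,z)\in\mathcal K_{\exp}$ if and only if, for some $\rho>0$ and $u=\log\rho$,

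$$[\,y>0,\ x=\rho y,\ z\le yu\,]\quad\text{or}\quad[\,y=0,\ x\ge0,\ z\le0\,].$$

The bracketed conditions are semialgebraic. Put $\varphi_j(\rho)=\rho^{\theta_j}$ for $j\le P$, where $\theta_j$ is the exponent of the $j$th power cone, and $\varphi_j(\rho)=\log\rho$ for $j>P$. Then there is a semialgebraic set $S$ such that, for $s,t>0$,

$$t\le f(s)\iff(s,t,\rho,\varphi(\rho))\in S\ \text{ for some }\rho\in\mathbb{R}^N_{++}, \tag{6}$$

where $\varphi(\rho)=(\varphi_j(\rho_j))_j$.

The set of positive $(s,\rho)$ with $(s,f(s),\rho,\varphi(\rho))\in S$ is definable in $(\mathbb{R},+,\cdot,\exp)$, and $s$ takes every positive value on it. So $s$ is nonconstant on one of the analytic manifolds that make up this set. Near a point of that manifold where $ds\ne0$, we obtain an analytic curve

$$\gamma(s)=\big(s,f(s),\rho(s),\varphi(\rho(s))\big)\in S .$$

*Step 3: a linear identity.* Let $\Omega$ be the set of $(s,t,\rho,u)$ with $s,t,\rho$ and $u_1,\dots,u_P$ positive. On $\Omega$ define

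$$\begin{aligned}
g_0&=\log t-\log f(s)=\log\frac{t}{y_d(s)}-\sum_{k<d}\beta_k\log Y_k(s),\\
g_j&=\log u_j-\theta_j\log\rho_j\qquad(1\le j\le P),\\
g_j&=u_j-\log\rho_j\qquad\qquad\ \ (P<j\le N).
\end{aligned}$$

These functions vanish along $\gamma$ and have rational partial derivatives, and (6) gives (3). By Lemma 3, on a connected semialgebraic set $U$ containing a subarc of $\gamma$,

$$\log\frac{t}{y_d}-\sum_{k<d}\beta_k\log Y_k=\sum_{j\le P}c_j(\log u_j-\theta_j\log\rho_j)-\sum_{j>P}c_j\log\rho_j+\sum_{j>P}c_ju_j \tag{7}$$

for some real constants $c_j$.

*Step 4: counting logarithms.* We apply Lemma 2 to (7). First, $\sum_{j>P}c_ju_j$ is constant on $U$. Second, for each $k<d$, choose a $\mathbb{Q}$-linear map $\Lambda$ that sends $\beta_k$ to 1 and the other members of $1,\beta_1,\dots,\beta_{d-1}$ to 0. The lemma shows that, on $U$ and modulo constants, $\log Y_k$ is a rational combination of the functions

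$$\log u_j\ \ (j\le P),\qquad\log\rho_j\ \ (j\le P),\qquad\log\rho_j\ \ (j>P,\ c_j\ne0).$$

Now restrict to the subarc of $\gamma$, where $\log u_j=\theta_j\log\rho_j$ for $j\le P$ and $u_j=\log\rho_j$ for $j>P$. Let $W$ be the real span of the listed functions on this subarc, modulo constants. It contains every $\log Y_k$, so (5) gives $\dim W\ge d-1$.

The first two groups together span at most $P$ dimensions. The third group is either empty or satisfies the nontrivial relation $\sum_{j>P}c_j\log\rho_j=\text{const}$. Therefore $\dim W\le P+\max\{E-1,0\}$. $\square$

*Proof of Corollary 1.* Every self-concordant barrier for $\mathcal K$ has parameter $\nu\ge1$, so assume $d\ge2$. Suppose that $\mathcal K$ has $E$ exponential factors, and generalized power cone factors with $n_1,\dots,n_L$ weights. By Theorem 1, the $j$th of the latter has a model over at most $n_j-1$ power cones. Theorem 2 then gives $\sum_j(n_j-1)+\max\{E-1,0\}\ge d-1$, and hence $\sum_jn_j+E\ge d$.

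We use the following bound [9, Theorem 5.4.1]. Let $\bar x\in\operatorname{int}\mathcal K$, let $p_i$ be recession directions of $\mathcal K$, and let $\mu_i,\tau_i>0$. If $\bar x-\tau_ip_i\notin\operatorname{int}\mathcal K$ for each $i$, and $\bar x-\sum_i\mu_ip_i\in\mathcal K$, then $\nu\ge\sum_i\mu_i/\tau_i$.

For $0<\epsilon<1$, let $\bar x$ have the component $x=(1,\dots,1)$, $z=(\epsilon,0,\dots,0)$ in each generalized power cone, the component $(2,1,0)$ in each exponential cone, and any interior point in each remaining factor. Take as the $p_i$ the coordinate directions of all the $x$-variables of the power and exponential factors, with $\tau_i=1$ and $\mu_i=1-\epsilon$. Then $\nu\ge(1-\epsilon)(\sum_jn_j+E)$, and letting $\epsilon\to0$ gives $\nu\ge d$. $\square$

*Proof of Corollary 2.* Let $X$ be the set of weights in question. There are finitely many Boolean patterns of size at most $M$, and we can quantify over the polynomial coefficients and over the exponents of the power cones. So $X$ is definable in $(\mathbb{R},+,\cdot,\exp)$, and it is a finite union of connected analytic manifolds.

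By Theorem 2, every $\alpha\in X$ has $d(\alpha)<m$. It therefore lies on one of the countably many hyperplanes $\langle c,\alpha\rangle=0$ with $c\in\mathbb{Z}^m\setminus\{0\}$. By Baire's theorem, each of the manifolds has a nonempty open subset inside a single such hyperplane. By analyticity, the whole manifold lies in that hyperplane. $\square$
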